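\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Which values detect unfairness? Exact characterizations\\ for many groups and many sensitive features}
\author{Claude}
\date{Autonomous unpublished manuscript}

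\begin{document}
\maketitle

\begin{abstract}
Amri-Jouidel, Kemel and Mussard proved that a classifier is fair to two groups if and only if they receive the same payoff under an Efficient-Symmetric-Linear (ESL) value with first coefficient $b_1\neq0$. From three groups on, this condition on the value is neither necessary nor sufficient. For every number $a$ of groups, we determine all ESL values for which the equivalence holds: $a-1$ explicit linear forms in the coefficients must have a common weak sign and must not all vanish. The same forms give the best constants comparing the dispersion of payoffs with the dispersion of group rates, uniformly in the group sizes. We also determine all ESL values for which the equivalence survives nesting over arbitrarily many sensitive features. For $a\ge3$ this class is strictly smaller: the coefficients themselves must have a common weak sign. The Shapley, Equal Surplus, Consensus, Solidarity and Least Square Prenucleolus values belong to both classes.
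\end{abstract}

\section{Introduction}

Audits of automated decisions rarely involve only two groups. Ethnicity, age bracket and region each have several levels, and crossing them produces many groups of very unequal sizes. A classifier can also be fair for each sensitive feature and unfair on their intersections \citep{kearns}. A method that measures and explains unfairness should remain valid in these situations.

\textit{Group fairness} asks that a rate, such as the selection rate or the true positive rate, be the same in all groups \citep{hardt,barocas}. \textit{Explainability} methods divide a quantity among its sources, often with the value of \citet{shapley}. \citet{begley} and \citet{pelegrina} combined the two by dividing a fairness gap among the features of a classifier.

\textit{The closest work} is that of \citet{akm}, who take the groups themselves as players. The worth of a coalition is the rate of the classifier on its pooled observations. Their Theorem 4.1 concerns two groups and an Efficient-Symmetric-Linear (ESL) value with $b_1\ne0$. It states that independence, separation and sufficiency each amount to equality of the two payoffs for the relevant rates. Their Theorem A.1 nests the construction over several binary sensitive features. They mention that the setup adapts to more levels, but their equivalences are proved for binary features only.

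With two groups, the difference between the payoffs is $b_1$ times the difference between the rates, and group sizes play no role. A similar simplification occurs for averages over equally weighted players, where the Shapley value has a closed form (see, \textit{e.g.}, \citealp{khani}). With three unequal groups, the difference between two payoffs involves the third rate and all the sizes. The Shapley value can then rank two groups in the wrong order, and other ESL values can hide the largest possible disparity. This paper determines which values never hide a disparity. There are three main results.

First, for any number $a$ of groups, we attach to an ESL value $a-1$ numbers $\lambda_1,\dots,\lambda_{a-1}$. Equal payoffs are equivalent to fairness in every population if and only if these numbers have a common weak sign and are not all zero (Theorem \ref{main}). For $a=2$ we have $\lambda_1=b_1$, which gives back the theorem of \citet{akm}.

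Second, the equivalence is quantitative. The ratio between the standard deviation of the payoffs and that of the rates lies between the smallest and the largest $|\lambda_k|$, and neither constant can be improved (Theorem \ref{bounds}). For the Shapley value the constants are $1/(a-1)$ and $1$.

Third, a value can be nested over any number of sensitive features without hiding intersectional unfairness if and only if its coefficients $b_1,\dots,b_{a-1}$ have a common weak sign and are not all zero (Theorem \ref{nested}). The first and third conditions coincide for binary features and differ for every $a\ge3$.

Several ingredients are borrowed. Sign conditions on ESL values have been studied by \citet{casajus} and \citet{radzik}. Comparing the payoffs of productive and unproductive players, as $\lambda_k$ does, is the idea behind social acceptability (see \citealp{driessen}). We use the random order of \citet{luce} and \citet{plackett}, and the telescoping that \citet{littlechild} applied to airport games. The key new step is a decomposition of the between-group variance into $a-1$ positive terms, which every ESL value merely reweights (Proposition \ref{variance}). The third result is a question of positivity under tensor powers, in the spirit of the one studied for matrix maps by \citet{muller}; we settle it in our setting with a Fourier integral and Kronecker's theorem.

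Section \ref{prelims} fixes the notation. Section \ref{first} treats one sensitive feature. Section \ref{additional} treats several sensitive features and inference. Section \ref{examples} gives numerical examples and Section \ref{conclusion} concludes. Proofs are in the appendices.

\section{Group fairness and ESL values: the setting}\label{prelims}

\subsection{Group fairness criteria}\label{criteria}

Let $X$ be a vector of features, $Y\in\{0,1\}$ the outcome, and $A$ a sensitive feature with levels $\A=\{1,\dots,a\}$, $a\ge2$. A classifier is a measurable function $\hat Y=f(X,A)\in\{0,1\}$. The three usual criteria \citep{barocas} are
\[
\text{(IND)}\quad \hat Y\indep A,\qquad
\text{(SEP)}\quad \hat Y\indep A\mid Y,\qquad
\text{(SUF)}\quad Y\indep A\mid \hat Y .
\]
They involve five metrics: the selection rate, the true and false positive rates, the positive predictive value and the false omission rate. Each metric $m$ is the mean of a binary variable $U$ given an event $E$.
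\begin{center}
\begin{tabular}{lccccc}
\toprule
Metric $m$ & SR & TPR & FPR & PPV & FOR\\
\midrule
Event $E$ & sure event & $Y=1$ & $Y=0$ & $\hat Y=1$ & $\hat Y=0$\\
Variable $U$ & $\hat Y$ & $\hat Y$ & $\hat Y$ & $Y$ & $Y$\\
Criterion & (IND) & (SEP) & (SEP) & (SUF) & (SUF)\\
\bottomrule
\end{tabular}
\end{center}
The \emph{weight} and the \emph{rate} of group $g$ are
\[
w_g=\p(A=g\mid E),\qquad p_g=\E[U\mid A=g,E].
\]
Whenever a metric is used, its weights are assumed positive, so that its rates are defined. A criterion holds exactly when the vector $p$ is constant for each of its metrics.

Write $x(S)=\sum_{g\in S}x_g$ for a vector $x$. The \emph{group game} of \citet{akm} is
\begin{equation}\label{game}
v_{w,p}(S)=\frac{\sum_{g\in S}w_gp_g}{w(S)}\quad(S\ne\emptyset),\qquad v_{w,p}(\emptyset)=0 .
\end{equation}
They also divide by a positive baseline. We omit it, since it only rescales all payoffs. Formula \eqref{game} makes sense for every $w\in(0,\infty)^a$ and $p\in\R^a$, and it is unchanged when $w$ is rescaled.

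\subsection{ESL values}

A game is a function $v:2^\A\to\R$ with $v(\emptyset)=0$. An ESL value is a linear map $\varphi$ from games to $\R^a$ that commutes with relabelings of the players and satisfies $\sum_g\varphi_g(v)=v(\A)$.

\begin{proposition}[\citealp{ruiz,radzik}]
The ESL values are exactly the maps
\[
\varphi_g(v)=\sum_{S\subseteq\A\setminus\{g\}}\frac{s!\,(a-s-1)!}{a!}\bigl(b_{s+1}v(S\cup\{g\})-b_sv(S)\bigr),\qquad s=|S|,
\]
where $b_0=0$, $b_a=1$ and $b=(b_1,\dots,b_{a-1})\in\R^{a-1}$. The vector $b$ is unique.
\end{proposition}

Call $S$ \emph{proper} if $\emptyset\ne S\ne\A$, and put
\[
\mu_s=b_s\,\frac{(s-1)!\,(a-s-1)!}{(a-1)!},\qquad 1\le s\le a-1 .
\]
Collecting the coefficient of each $v(S)$ gives
\begin{equation}\label{coef}
\varphi_g(v)=\sum_{S\neq\emptyset}c(g,S)\,v(S),\qquad
c(g,S)=\begin{cases}\mu_{|S|}\bigl(\one_{g\in S}-|S|/a\bigr)&S\text{ proper},\\ 1/a&S=\A .\end{cases}
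\end{equation}
In particular, for $g\ne h$,
\begin{equation}\label{diff}
\varphi_g(v)-\varphi_h(v)=\sum_{S\subseteq\A\setminus\{g,h\}}\mu_{|S|+1}\bigl(v(S\cup\{g\})-v(S\cup\{h\})\bigr).
\end{equation}

\section{ESL values for fairness with many groups}\label{first}

We first define the numbers $\lambda_k$ and relate them to the variance of the rates. We then state the characterization, its quantitative form, and its consequence for feature contributions.

\subsection{Group level decomposition}

Write $\varphi(w,p)=\varphi(v_{w,p})$ for the vector of group-ESL payoffs. It is linear in $p$. By symmetry and efficiency, $\varphi(w,\one)=\one/a$, so equal rates always give equal payoffs. The question is the converse.

\begin{definition}
An ESL value is \emph{faithful} if, for all $w\in(0,\infty)^a$ and $p\in[0,1]^a$, the vector $\varphi(w,p)$ is constant only when $p$ is constant. A real vector is \emph{one-signed} if it is nonzero and its entries are all nonnegative or all nonpositive.
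\end{definition}

Replacing $p$ by $c\one+\delta p$ with $\delta>0$ shows that one may equally let $p$ range over $\R^a$.

For nonempty $T\subseteq\A$, the dual unanimity game $u_T$ is defined by $u_T(S)=1$ if $S$ meets $T$, and $u_T(S)=0$ otherwise. For $|T|=k\le a-1$, let $\lambda_k$ be the payoff of a member of $T$ minus the payoff of a non-member in this game. By \eqref{diff},
\begin{equation}\label{lambda}
\lambda_k=\sum_{s=1}^{a-k}\binom{a-k-1}{s-1}\mu_s,\qquad k=1,\dots,a-1 .
\end{equation}
This system is triangular, so $b\mapsto\lambda=(\lambda_1,\dots,\lambda_{a-1})$ is a linear bijection. If $b$ is one-signed, then so is $\lambda$. The converse fails for every $a\ge3$: the vector $\lambda=(0,\dots,0,1)$ has $\mu_1=1$ and $\mu_2=-1$.

Let $\sigma_w$ and $\Cov_w$ denote standard deviation and covariance across groups, under the probabilities $w_g/w(\A)$. Draw the groups one at a time without replacement, with probabilities proportional to their weights. Let $R_k$ be the set of groups that remain just before draw $k$, and define
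\begin{equation}\label{Dk}
D_k(w,p)=\E\sum_{g\in R_k}\frac{w_g^2\,\bigl(p_g-v_{w,p}(R_k)\bigr)^2}{w(R_k\setminus\{g\})},\qquad k=1,\dots,a-1 .
\end{equation}

\begin{proposition}[Variance decomposition]\label{variance}
Let $w(\A)=1$. For every $p\in\R^a$ and every ESL value,
\[
\sigma_w(p)^2=\sum_{k=1}^{a-1}D_k(w,p),\qquad
\Cov_w\bigl(p,\varphi(w,p)\bigr)=\sum_{k=1}^{a-1}\lambda_kD_k(w,p).
\]
If $p$ is not constant, then every $D_k(w,p)$ is strictly positive.
\end{proposition}
\begin{proof}See Appendix \ref{appA1}.\end{proof}

\subsection{Equivalences: First-stage ESL}

\begin{theorem}[Group fairness $\Leftrightarrow$ ESL value, any number of groups]\label{main}
Let $a\ge2$ and let $\varphi$ be an ESL value. The following statements are equivalent, where \emph{(i)--(iii)} are required for every distribution of $(X,A,Y)$ and every classifier.
\begin{enumerate}
\item[\emph{(i)}] \emph{(IND)} holds if and only if all groups have the same payoff for \emph{SR}.
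\item[\emph{(ii)}] \emph{(SEP)} holds if and only if all groups have the same payoff for each of \emph{TPR} and \emph{FPR}.
\item[\emph{(iii)}] \emph{(SUF)} holds if and only if all groups have the same payoff for each of \emph{PPV} and \emph{FOR}.
\item[\emph{(iv)}] $\varphi$ is faithful.
\item[\emph{(v)}] $\lambda$ is one-signed.
\end{enumerate}
If \emph{(v)} fails, there are positive weights for which the rates $(1,0,\frac12,\dots,\frac12)$ give equal payoffs.
\end{theorem}
\begin{proof}See Appendix \ref{appA1}.\end{proof}

Thus a value either detects every disparity in every population, or it misses a disparity of $100$ percentage points in some population.

Exact equality is seldom observed, so it matters whether nearly equal payoffs imply nearly equal rates. Put $\gap(x)=\max_gx_g-\min_gx_g$. Replacing $b$ by $-b$ reverses all payoff differences, so it is enough to treat $\lambda\ge0$.

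\begin{theorem}[Sharp bounds]\label{bounds}
Let $\varphi$ be an ESL value, $w\in(0,\infty)^a$ and $p\in\R^a$.
\begin{enumerate}
\item[\emph{(i)}] If all $\lambda_k\ge0$, then
\[
\bigl(\min_k\lambda_k\bigr)\,\sigma_w(p)\le\sigma_w\bigl(\varphi(w,p)\bigr)\le\bigl(\max_k\lambda_k\bigr)\,\sigma_w(p).
\]
\item[\emph{(ii)}] If all $b_s\ge0$, then $\min_k\lambda_k=b_1/(a-1)$ and $\max_k\lambda_k=(b_1+\dots+b_{a-1})/(a-1)$, and the same inequalities hold with $\gap$ in place of $\sigma_w$.
\end{enumerate}
For each such value, none of these constants can be replaced by a better one independent of $(w,p)$.
\end{theorem}
\begin{proof}See Appendix \ref{appA1}.\end{proof}

Table \ref{table} lists the constants for the five values used by \citet{akm}. All five are faithful for every $a$, but their worst-case sensitivities differ greatly.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
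\begin{tabular}{llccc}
\toprule
Value & Coefficients & Lower constant & Upper constant & Lower, $a=10$\\
\midrule
Equal Surplus & $b_1=a-1$, others $0$ & $1$ & $1$ & $1$\\
Consensus & $b_1=a/2$, others $1/2$ & $\frac{a}{2(a-1)}$ & $1$ & $5/9$\\
Shapley & $b_s=1$ & $\frac1{a-1}$ & $1$ & $1/9$\\
Solidarity & $b_s=1/(s+1)$ & $\frac1{2(a-1)}$ & $\frac1{a-1}\sum_{s=2}^a\frac1s$ & $1/18$\\
LS Prenucleolus & $b_s=s\binom{a-1}{s}2^{2-a}$ & $2^{2-a}$ & $1$ & $1/256$\\
\bottomrule
\end{tabular}
\caption{Best constants in Theorem \ref{bounds}.}\label{table}
\end{table}

Detecting a disparity is weaker than identifying who suffers from it. Up to a rescaling of payoff differences, only the Equal Surplus value always ranks the groups correctly.

\begin{proposition}[Ranking the groups]\label{rank}
An ESL value satisfies $p_g>p_h\Rightarrow\varphi_g(w,p)>\varphi_h(w,p)$ for all $w,p,g,h$ if and only if $b_1>0$ and $b_2=\dots=b_{a-1}=0$.
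\end{proposition}
\begin{proof}See Appendix \ref{appA1}.\end{proof}

\subsection{Equivalences: Two-stage ESL}

Following \citet{akm}, who adapt the nested decomposition of \citet{chantreuil}, we now divide each group payoff among the features. Let $\mathcal N$ be the feature set and fix a metric. For nonempty $F\subseteq\mathcal N$, let $\hat Y_F$ be a classifier using the features in $F$, and let $v_F$ be its group game. Put $\hat Y_\emptyset=0$ and $v_\emptyset=0$. For each nonempty $M\subseteq\mathcal N$, choose any ESL value $\psi^M$ with player set $M$. The contribution of feature $k\in M$ to group $g$ is
\[
\mathcal C^k_{g,M}=\psi^M_k\bigl(F\mapsto\varphi_g(v_F)\bigr).
\]

\begin{corollary}[Two-stage ESL]\label{two}
Let $\lambda$ be one-signed.
\begin{enumerate}
\item[\emph{(i)}] The rates of $\hat Y_M$ are equal across groups for every nonempty $M$ if and only if $\mathcal C^k_{g,M}$ does not depend on $g$ for every nonempty $M$ and every $k\in M$.
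\item[\emph{(ii)}] Let the metric be \emph{SR}, \emph{TPR} or \emph{FPR}. Fix $k\in M$, and put $\xi=\psi^M_k(F\mapsto\hat Y_F)$ and $q_g=\E[\xi\mid A=g,E]$. Then $\mathcal C^k_{g,M}=\varphi_g(w,q)$. Hence feature $k$ contributes equally to all groups if and only if $q$ is constant.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix \ref{appA1}.\end{proof}

By (ii), the bounds of Theorem \ref{bounds} also apply feature by feature for these three metrics.

\section{Additional results: intersectionality and inference}\label{additional}

\subsection{Equivalences: Multi-stage ESL}

Consider $d$ sensitive features with level sets $\A_1,\dots,\A_d$, each of size at least two. The cells $g\in\G=\A_1\times\dots\times\A_d$ have arbitrary positive weights $w_g$ and rates $p_g$. In particular, the features need not be independent. Define $v_{w,p}$ on subsets of $\G$ by \eqref{game}.

Let $\varphi^j$ be an ESL value on $\A_j$, with coefficients $b^j$, $\mu^j$ and $c^j$. Applying these values in turn, one for each feature, gives the \emph{nested value}
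\begin{equation}\label{Phi}
\Phi_g(w,p)=\sum_{S_1,\dots,S_d\ne\emptyset}\ \prod_{j=1}^dc^j(g_j,S_j)\;v_{w,p}(S_1\times\dots\times S_d).
\end{equation}
For binary features this is the multi-stage value of \citet[Appendix A]{akm}. Equal rates again give equal payoffs. Call $\Phi$ \emph{faithful} if the converse holds for all $(w,p)$. When all the $\varphi^j$ equal $\varphi$, write $\Phi=\varphi^{\otimes d}$.

\begin{theorem}[Intersectional fairness $\Leftrightarrow$ multi-stage ESL]\label{nested}
Let $\varphi$ be an ESL value on $a\ge2$ levels. Then $\varphi^{\otimes d}$ is faithful for every $d\ge1$ if and only if $b$ is one-signed. More precisely:
\begin{enumerate}
\item[\emph{(i)}] Let $\varphi^1,\dots,\varphi^d$ be faithful ESL values, on any numbers of levels. If $b^j$ is one-signed for all $j$ with at most one exception, then $\Phi$ is faithful.
\item[\emph{(ii)}] If $b$ is not one-signed, there is $d_0$ such that $\varphi^{\otimes d}$ is not faithful for any $d\ge d_0$.
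\item[\emph{(iii)}] Put $\eta=\sum_{s=2}^{a-1}\binom{a-1}{s-1}|\mu_s|$. If $\mu_1>0$ and $(1+\eta/\mu_1)^d<2$, then $\varphi^{\otimes d}$ is faithful.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{appA2}.\end{proof}

Part (i) extends the equivalences for (IND), (SEP) and (SUF) to intersectional groups, for all the values in Table \ref{table} and any numbers of levels. Two exceptions cannot be allowed (Section \ref{examples}). Part (iii) shows that, for $a\ge3$, the number $d_0$ cannot be bounded in terms of $a$ alone: take $b_1=1$, $b_2$ slightly negative, and the other coefficients zero.

The condition has a familiar meaning. A value satisfies \emph{desirability} if $\varphi_g(v)\ge\varphi_h(v)$ whenever $v(S\cup\{g\})\ge v(S\cup\{h\})$ for all $S\subseteq\A\setminus\{g,h\}$. By \eqref{diff}, this amounts to $b\ge0$ (see also \citealp{radzik}). Up to the sign of $b$, and leaving aside equal division ($b=0$), desirability is therefore exactly what is needed to rule out hidden intersectional unfairness for every $d$.

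\subsection{Inference}

Faithfulness reduces the test of equal payoffs to a classical comparison of means. Let $\xi$ be a bounded function of an observation, with mean $q_g$ and variance $s_g^2>0$ given $\{A=g\}\cap E$. We test
\[
H_0:\ \varphi_1(w,q)=\dots=\varphi_a(w,q).
\]
The choice $\xi=U$ gives the first stage. The variable $\xi$ of Corollary \ref{two}(ii) gives the second stage.

Keep the classifiers fixed and take $n$ i.i.d.\ evaluation observations. Let $n_g$, $\hat q_g$ and $\hat s_g^2$ be the count, the sample mean and the sample variance in $\{A=g\}\cap E$. Put $\hat w=(n_1,\dots,n_a)/n$, $\hat\varphi=\varphi(\hat w,\hat q)$ and $\hat\Gamma=\diag(\hat s_g^2/n_g)$. Let $\Delta x=(x_g-x_a)_{g<a}$. Since constant rates give constant payoffs, there is a square matrix $K(w)$ with $\Delta\varphi(w,q)=K(w)\Delta q$ for all $q$. The Wald statistic is
\[
W=(\Delta\hat\varphi)^\top\bigl[K(\hat w)\Delta\hat\Gamma\Delta^\top K(\hat w)^\top\bigr]^{-1}\Delta\hat\varphi .
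\]

\begin{proposition}\label{test}
If $\lambda$ is one-signed, then almost surely $W$ is defined for all large $n$, and
\[
W=\min_{t\in\R}\sum_{g=1}^a\frac{n_g(\hat q_g-t)^2}{\hat s_g^2}.
\]
Under $H_0$, $W\xrightarrow{d}\chi^2_{a-1}$. Otherwise $W\to\infty$ almost surely.
\end{proposition}
\begin{proof}See Appendix \ref{appB}.\end{proof}

The statistic does not depend on the faithful value $\varphi$, and it requires no enumeration of coalitions of groups. At the second stage it still depends on $\psi^M$. Wald tests of fairness are not new (see, \textit{e.g.}, \citealp{ferrara}), nor is the comparison of individual attributions across groups \citep{mougan}. The point here is that every faithful value leads to the same test.

\section{Application on numerical examples}\label{examples}

The following examples are exact, and no data are used.

\subsection{One sensitive feature}

\textit{The condition $b_1\ne0$.} For $a=3$ we have $\lambda=\bigl((b_1+b_2)/2,\ b_1/2\bigr)$. The value with $b=(0,1)$ is therefore faithful, and the value with $b=(1,-2)$ is not. Under the latter, three groups of equal size with rates $(1,0,\frac12)$ all receive $1/6$.

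\textit{A reversal for the Shapley value.} Take $w=(0.8,0.1,0.1)$ and $p=(0.4,0.3,0.9)$. By \eqref{diff},
\[
\varphi_1-\varphi_2=\tfrac12\bigl(\tfrac1{10}+\tfrac{41}{90}-\tfrac35\bigr)=-\tfrac1{45},\qquad \varphi_3-\varphi_2=\tfrac13 .
\]
Group 2 has the lowest rate, while group 1 has the lowest payoff.

\subsection{Two sensitive features}

\textit{Two faithful values whose nesting is not faithful.} Take two features with three levels, and $b=(2,-2)$ for both. Then $\mu=(1,-1)$ and $\lambda=(0,1)$, so the value is faithful. Let
\[
w=\begin{pmatrix}\alpha&1&1\\1&\alpha&1\\1&1&\alpha\end{pmatrix},\qquad
x=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},\qquad p_g=\frac{1+x_g}2 .
\]
Applying one permutation to both rows and columns fixes $w$ and multiplies $x$ by the sign of the permutation. The matrix $\Phi(w,x)$ transforms in the same way, which forces $\Phi(w,x)=\theta x$ for some $\theta$. Since $w_gx_g=x_g$, identity \eqref{pairing} of the appendix gives
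\[
\theta=1-\frac2{\alpha+1}+\frac1{\alpha+3}.
\]
This vanishes at $\alpha=(\sqrt{17}-3)/2$. All nine cells then receive $1/18$, although their rates range from $0$ to $1$.

\textit{Nesting admits no uniform lower bound.} Take two binary features and the Shapley value, with $0<\varepsilon<1$ and
\[
w=\frac12\begin{pmatrix}1-\varepsilon&\varepsilon\\ \varepsilon&1-\varepsilon\end{pmatrix},\qquad
p=\begin{pmatrix}1/2&1\\0&1/2\end{pmatrix}.
\]
Formula \eqref{Phi} gives $\Phi_{11}=\Phi_{22}=\frac18$, $\Phi_{12}=\frac18+\frac\varepsilon2$ and $\Phi_{21}=\frac18-\frac\varepsilon2$. Hence $\gap(\Phi)/\gap(p)=\sigma_w(\Phi)/\sigma_w(p)=\varepsilon$. If the four cells are instead treated as four players, Theorem \ref{bounds} guarantees that both ratios are at least $1/3$.

\section{Conclusion}\label{conclusion}

For any number of groups, equal ESL payoffs characterize group fairness exactly when $\lambda$ is one-signed. They characterize intersectional fairness at every depth of nesting exactly when $b$ is one-signed.

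For an auditor, the Equal Surplus value has two advantages at the first stage: it preserves the size of every disparity and the order of the groups. When sensitive features are strongly dependent, treating their intersections as players gives a quantitative guarantee that nesting lacks.

We do not characterize the faithful values $\varphi^{\otimes d}$ for a fixed $d\ge2$ and $a\ge3$. Also, our second-stage test does not cover PPV and FOR, whose weights change with the set of features.

\begin{thebibliography}{99}\small
\bibitem[Amri-Jouidel et al.(2026)]{akm} Amri-Jouidel, F., Kemel, E. and Mussard, S. (2026). Shapley meets Rawls: an integrated framework for measuring and explaining unfairness. arXiv:2603.26476.
\bibitem[Barocas et al.(2023)]{barocas} Barocas, S., Hardt, M. and Narayanan, A. (2023). \emph{Fairness and Machine Learning}. MIT Press.
\bibitem[Begley et al.(2020)]{begley} Begley, T., Schwedes, T., Frye, C. and Feige, I. (2020). Explainability for fair machine learning. arXiv:2010.07389.
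\bibitem[Casajus(2012)]{casajus} Casajus, A. (2012). Solidarity and fair taxation in TU games. Working Paper 111, Universit\"at Leipzig.
\bibitem[Chantreuil and Trannoy(2013)]{chantreuil} Chantreuil, F. and Trannoy, A. (2013). Inequality decomposition values: the trade-off between marginality and efficiency. \emph{Journal of Economic Inequality} 11, 83--98.
\bibitem[Driessen and Radzik(2011)]{driessen} Driessen, T. and Radzik, T. (2011). Socially acceptable values for cooperative TU games. \emph{Contributions to Game Theory and Management} 4, 117--131.
\bibitem[Ferrara et al.(2025)]{ferrara} Ferrara, A., Cozzi, F., Perotti, A., Panisson, A. and Bonchi, F. (2025). Size-adaptive hypothesis testing for fairness. \emph{Advances in Neural Information Processing Systems} 38.
\bibitem[Hardt et al.(2016)]{hardt} Hardt, M., Price, E. and Srebro, N. (2016). Equality of opportunity in supervised learning. \emph{Advances in Neural Information Processing Systems} 29.
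\bibitem[Kearns et al.(2018)]{kearns} Kearns, M., Neel, S., Roth, A. and Wu, Z. S. (2018). Preventing fairness gerrymandering: auditing and learning for subgroup fairness. \emph{International Conference on Machine Learning}.
\bibitem[Khani and Assent(2026)]{khani} Khani, P. and Assent, I. (2026). Closed-form predicate-level Shapley attribution for sliding-window aggregates. arXiv:2608.23087.
\bibitem[Littlechild and Owen(1973)]{littlechild} Littlechild, S. C. and Owen, G. (1973). A simple expression for the Shapley value in a special case. \emph{Management Science} 20, 370--372.
\bibitem[Luce(1959)]{luce} Luce, R. D. (1959). \emph{Individual Choice Behavior}. Wiley.
\bibitem[Mougan et al.(2023)]{mougan} Mougan, C., State, L., Ferrara, A., Ruggieri, S. and Staab, S. (2023). Beyond demographic parity: redefining equal treatment. Preprint.
\bibitem[M\"uller-Hermes et al.(2016)]{muller} M\"uller-Hermes, A., Reeb, D. and Wolf, M. M. (2016). Positivity of linear maps under tensor powers. \emph{Journal of Mathematical Physics} 57, 015202.
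\bibitem[Pelegrina et al.(2024)]{pelegrina} Pelegrina, G. D., Siraj, S., Duarte, L. T. and Grabisch, M. (2024). Explaining contributions of features towards unfairness in classifiers: a novel threshold-dependent Shapley value-based approach. \emph{Engineering Applications of Artificial Intelligence} 138.
\bibitem[Plackett(1975)]{plackett} Plackett, R. L. (1975). The analysis of permutations. \emph{Applied Statistics} 24, 193--202.
\bibitem[Radzik and Driessen(2013)]{radzik} Radzik, T. and Driessen, T. (2013). On a family of values for TU-games generalizing the Shapley value. \emph{Mathematical Social Sciences} 65, 105--111.
\bibitem[Ruiz et al.(1998)]{ruiz} Ruiz, L. M., Valenciano, F. and Zarzuelo, J. M. (1998). The family of least square values for transferable utility games. \emph{Games and Economic Behavior} 24, 109--130.
\bibitem[Shapley(1953)]{shapley} Shapley, L. S. (1953). A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, 307--317. Princeton University Press.
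\end{thebibliography}

\appendix
\section{Appendix A: ESL characterizations}

Products and quotients of vectors, such as $wp$ and $x/w$, are taken entry by entry. The standard basis vectors are denoted $e_g$.

\subsection{Results on one sensitive feature}\label{appA1}

For $x,y\in\R^a$ with $x(\A)=y(\A)=0$, define the symmetric bilinear form
\[
Q_w(x,y)=\sum_{S\text{ proper}}\mu_{|S|}\frac{x(S)\,y(S)}{w(S)} .
\]
The terms of \eqref{coef} that do not depend on $g$ vanish when paired with $y$. Hence
\begin{equation}\label{pair1}
\sum_gy_g\,\varphi_g(w,x/w)=Q_w(x,y).
\end{equation}

\subsubsection*{Proof of Proposition \ref{variance}}

Adding a constant to $p$ changes none of the quantities in the statement. We may thus assume that $x=wp$ satisfies $x(\A)=0$. Write $v=v_{w,p}$.

\textit{Step 1: a mixture of dual unanimity games.} Give the groups independent exponential clocks with rates $w_g$, and let $\pi(1),\dots,\pi(a)$ be the order in which they ring. This is the random order used in \eqref{Dk}. Put $T_k=\{\pi(1),\dots,\pi(k)\}$, so that $R_{k+1}=\A\setminus T_k$.

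The first member of a nonempty set $S$ to ring is $g$ with probability $w_g/w(S)$. Hence $v(S)$ is the expected rate of that first member. If it has position $r$, then $u_{T_k}(S)=1$ exactly for $k\ge r$. Telescoping gives
\[
v=\E\Bigl[p_{\pi(a)}u_\A+\sum_{k=1}^{a-1}\bigl(p_{\pi(k)}-p_{\pi(k+1)}\bigr)u_{T_k}\Bigr].
\]
The vector $\varphi(u_\A)$ is constant, and $\varphi(u_{T_k})$ is $\lambda_k\one_{T_k}$ plus a constant vector. Since $x(\A)=0$,
\[
\Cov_w\bigl(p,\varphi(v)\bigr)=\sum_gx_g\varphi_g(v)=\sum_{k=1}^{a-1}\lambda_kD'_k,
\qquad D'_k:=\E\bigl[(p_{\pi(k)}-p_{\pi(k+1)})\,x(T_k)\bigr].
\]
Moreover, for every order,
\[
\sum_{k=1}^{a-1}\bigl(p_{\pi(k)}-p_{\pi(k+1)}\bigr)x(T_k)=\sum_gx_g\bigl(p_g-p_{\pi(a)}\bigr)=\sigma_w(p)^2 .
\]
Both identities will follow from $D_k'=D_k$.

\textit{Step 2: a sum of squares.} Given $\pi(1),\dots,\pi(k)$, the mean of $p_{\pi(k+1)}$ is $v(R_{k+1})$. Also $x(T_k)=-x(R_{k+1})=-w(R_{k+1})v(R_{k+1})$. Given $R_k=R$, we have $\pi(k)=g$ with probability $w_g/w(R)$. Writing $R-g$ for $R\setminus\{g\}$, we obtain $D_k'=\E\,h(R_k)$ with
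\[
h(R)=\sum_{g\in R}\frac{w_g}{w(R)}\,w(R-g)\bigl(v(R-g)-p_g\bigr)\,v(R-g).
\]
The relation $w(R)v(R)=w(R-g)v(R-g)+w_gp_g$ can be rewritten in two ways:
\[
w(R-g)\bigl(v(R-g)-p_g\bigr)=w(R)\bigl(v(R)-p_g\bigr),\qquad
v(R-g)=v(R)+\frac{w_g\bigl(v(R)-p_g\bigr)}{w(R-g)} .
\]
Substituting both gives
\[
h(R)=v(R)\sum_{g\in R}w_g\bigl(v(R)-p_g\bigr)+\sum_{g\in R}\frac{w_g^2\bigl(v(R)-p_g\bigr)^2}{w(R-g)} .
\]
The first sum is zero, so $D_k'=D_k$.

\textit{Step 3: positivity.} We have $h(R)\ge0$, with equality only if $p$ is constant on $R$. Every set of size $a-k+1\ge2$ equals $R_k$ with positive probability. If $p$ is not constant, one of these sets contains two groups with different rates, so $D_k>0$. \qed

\subsubsection*{Proof of Theorem \ref{main}}

\textit{(v) implies (iv).} If $\lambda$ is one-signed and $p$ is not constant, Proposition \ref{variance} gives $\Cov_w(p,\varphi(w,p))\ne0$. So $\varphi(w,p)$ is not constant.

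\textit{(iv) implies (v), and the last assertion.} Take $w_1=w_2=1$ and $p^*=\frac12\one+\frac12(e_1-e_2)$. The game $v_{w,e_1-e_2}$ changes sign when players 1 and 2 are exchanged. By symmetry, these two players have opposite payoffs in it and all others have payoff zero. By \eqref{diff},
\begin{equation}\label{theta}
\varphi(w,p^*)=\frac1{2a}\one+\frac{\theta(w)}2(e_1-e_2),\qquad
\theta(w)=\sum_{S\subseteq\{3,\dots,a\}}\frac{\mu_{|S|+1}}{1+w(S)} .
\end{equation}
Fix $k$. Among groups $3,\dots,a$, give weight $L$ to $k-1$ groups and weight $1/L$ to the other $a-k-1$. As $L\to\infty$, the factor $1/(1+w(S))$ tends to $1$ if $S$ contains only groups of the second kind, and to $0$ otherwise. By \eqref{lambda},
\begin{equation}\label{limit}
\theta(w)\longrightarrow\lambda_k .
\end{equation}
Suppose that $\lambda$ is not one-signed. If $\lambda=0$, then $\mu=0$ and $\theta$ vanishes identically. Otherwise $\lambda$ has entries of both signs, and by \eqref{limit} the continuous function $\theta$ takes both signs on the connected set $(0,\infty)^{a-2}$. In both cases $\theta(w)=0$ for some positive $w$, and $\varphi(w,p^*)$ is constant.

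\textit{Each of (i)--(iii) is equivalent to (iv).} By Section \ref{criteria}, (iv) implies all three. Conversely, suppose that $\varphi(w,p)$ is constant for some nonconstant $p\in[0,1]^a$, with $w(\A)=1$. Let $A$ have law $w$. Let $V$ be Bernoulli with parameter $p_g$ given $A=g$, and let $I$ be a fair coin independent of $(A,V)$. Put $X=\hat Y$, where
\[
(Y,\hat Y)=(V,V)\ \text{ for (i)},\qquad (I,IV)\ \text{ for (ii)},\qquad (IV,I)\ \text{ for (iii)}.
\]
Then SR, TPR and PPV, respectively, have weights $w$ and rates $p$. In the last two cases the other metric of the criterion is zero in every group. The payoffs are thus equal while the criterion fails.\footnote{\citet{akm} present the classifier as the indicator of $\p(Y=1\mid X,A)\ge t$, with $t\in(0,1)$. The three classifiers above have this form once $p$ is replaced by $(1-\delta)\one+\delta p$ with $\delta>0$ small. So (i)--(v) remain equivalent under that restriction.} \qed

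\subsubsection*{Proof of Theorem \ref{bounds}}

(i) Normalize $w(\A)=1$, and equip the vectors of $w$-mean zero with the inner product $\Cov_w$. On this space, consider the linear map that sends $p$ to $\varphi(w,p)$ minus its $w$-mean. By \eqref{pair1}, $\Cov_w(q,\varphi(w,p))=Q_w(wp,wq)$, so the map is self-adjoint. By Proposition \ref{variance}, its Rayleigh quotient is a convex combination of the $\lambda_k$. Its eigenvalues therefore lie in $[\min_k\lambda_k,\max_k\lambda_k]\subseteq[0,\infty)$. This gives both inequalities for centered $p$, and hence for all $p$.

(ii) If $b\ge0$, then \eqref{lambda} shows that $\lambda_k$ is nonincreasing in $k$, with
\[
\lambda_{a-1}=\mu_1=\frac{b_1}{a-1},\qquad \lambda_1=\sum_{s=1}^{a-1}\binom{a-2}{s-1}\mu_s=\frac{b_1+\dots+b_{a-1}}{a-1}.
\]
Write $v=v_{w,p}$. Each difference in \eqref{diff} is at most $\gap(p)$, and the coefficients sum to $\lambda_1$. This gives the upper bound. For the lower bound, let $g$ have the highest rate and $h\neq g$ the lowest. For nonempty $S$ we have $v(S\cup\{g\})\ge v(S)\ge v(S\cup\{h\})$. Every term of \eqref{diff} is then nonnegative, and the term $S=\emptyset$ equals $\mu_1\gap(p)$.

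For $p^*$, both ratios $\sigma_w(\varphi)/\sigma_w(p^*)$ and $\gap(\varphi)/\gap(p^*)$ equal $|\theta(w)|$ by \eqref{theta}. By \eqref{limit} they approach each $\lambda_k$, which proves sharpness. \qed

\subsubsection*{Proof of Proposition \ref{rank}}

If $b_2=\dots=b_{a-1}=0$, then \eqref{diff} reads $\varphi_g-\varphi_h=\mu_1(p_g-p_h)$. This proves sufficiency, and also necessity when $a=2$.

Let $a\ge3$ and suppose that the order is always preserved. By continuity, $p_g=p_h$ implies $\varphi_g=\varphi_h$. So $\varphi(w,e_g)=t_ge_g+t'_g\one$ for some numbers $t_g,t_g'$. The sum over $g$ is $\one/a$, so the $t_g$ have a common value $t(w)$. Thus $\varphi_g-\varphi_h=t(w)(p_g-p_h)$ for all $p,g,h$, and $t(w)>0$.

Take $w_g=\varepsilon^g$ and $p=\one_T$ with $T=\{1,\dots,k\}$. As $\varepsilon\to0$, the game $v_{w,p}$ tends to $u_T$, so $t(w)\to\lambda_k$. Since $t(w)$ does not depend on $k$, all the $\lambda_k$ equal $\lambda_{a-1}=\mu_1$. The triangular system \eqref{lambda} gives $\mu_2=\dots=\mu_{a-1}=0$, and then $\mu_1=t(w)>0$. \qed

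\subsubsection*{Proof of Corollary \ref{two}}

(i) We follow the two-group argument of \citet{akm}. If every $\hat Y_F$ has equal rates, the game $F\mapsto\varphi_g(v_F)$ does not depend on $g$, and neither do its payoffs. Conversely, efficiency gives $\sum_{k\in M}\mathcal C^k_{g,M}=\varphi_g(v_M)$. If this does not depend on $g$, then $\hat Y_M$ has equal rates by Theorem \ref{main}.

(ii) For these metrics, $E$ and $w$ do not depend on $F$. So $\varphi_g(v_F)=\sum_h\varphi_g(w,e_h)\,\E[\hat Y_F\mid A=h,E]$ for every $F$. Apply the linear map $\psi^M_k$ and then Theorem \ref{main}. \qed

\subsection{Generalization: Proof of Theorem \ref{nested}}\label{appA2}

Call $S=S_1\times\dots\times S_d$ a \emph{proper rectangle} if every $S_j$ is proper, and put $\mu_S=\prod_j\mu^j_{|S_j|}$. Let $H\subseteq\R^\G$ be the space of arrays whose sum over any one coordinate, the others being fixed, is zero. It is the tensor product of the zero-sum subspaces of the $\R^{\A_j}$. For $x,y\in H$, define
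\[
Q_w(x,y)=\sum_{S\text{ proper rectangle}}\mu_S\,\frac{x(S)\,y(S)}{w(S)} .
\]
Expand the product in \eqref{Phi} using \eqref{coef}. Any term that is constant in one coordinate of $g$ vanishes when paired with $y$. Only the terms $\mu_S\one_{g\in S}$ with $S$ a proper rectangle remain, so
\begin{equation}\label{pairing}
\sum_{g\in\G}y_g\,\Phi_g(w,x/w)=Q_w(x,y).
\end{equation}
For $J\subseteq\{1,\dots,d\}$, let $\Phi^J$, $H^J$ and $Q^J$ denote the same objects built from the features in $J$ only.

\begin{lemma}\label{reduction}
\emph{(a)} Suppose that $Q^J_w(x,x)\ne0$ for every nonempty $J$, all positive weights $w$ on $\prod_{j\in J}\A_j$ and all nonzero $x\in H^J$. Then $\Phi$ is faithful.

\emph{(b)} If $Q_w$ is degenerate on $H$ for some positive $w$, then $\Phi$ is not faithful.
\end{lemma}

\begin{proof}
(a) Suppose that $\Phi(w,p)$ is constant and $p$ is not. Subtracting a constant from $p$, assume $\sum_gw_gp_g=0$. Let $(w^J,p^J)$ be the weights and rates obtained by pooling the cells over the features outside $J$. By \eqref{coef}, $\sum_{g_j}c^j(g_j,S_j)$ is $1$ if $S_j=\A_j$ and $0$ otherwise. Summing \eqref{Phi} over the coordinates outside $J$ therefore gives $\Phi^J(w^J,p^J)$, which is consequently constant.

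Choose $J$ minimal such that $p^J\ne0$. It is nonempty because $p^\emptyset=0$. The array $x=w^Jp^J$ is nonzero, and its sum over a coordinate $j\in J$ is $w^{J\setminus\{j\}}p^{J\setminus\{j\}}=0$. So $x\in H^J$. By \eqref{pairing}, $Q^J_{w^J}(x,x)$ is the pairing of $x$ with a constant array, which is zero. This is a contradiction.

(b) Let $x\in H$ be nonzero with $Q_w(x,y)=0$ for all $y\in H$. We have $x(S)=0$ whenever some $S_j=\A_j$, so only proper rectangles contribute to $\Phi(w,x/w)$. For these, each $c^j(\cdot,S_j)$ has sum zero. Hence $\Phi(w,x/w)\in H$. By \eqref{pairing} it is also orthogonal to $H$, so it is zero. The array $x/w$ takes both signs. For small $\delta>0$, the rates $\frac12\one+\delta x/w$ lie in $[0,1]$, are not constant, and give equal payoffs.
\end{proof}

\subsubsection*{Proof of part (i)}

The hypothesis passes to every subfamily of the features. By Lemma \ref{reduction}(a), it is enough to show that $Q_w(x,x)\ne0$ for nonzero $x\in H$. Number the features so that $b^2,\dots,b^d$ are one-signed. For proper $S_2,\dots,S_d$ and $h\in\A_1$, put
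\[
x'_h=x(\{h\}\times S_2\times\dots\times S_d),\qquad w'_h=w(\{h\}\times S_2\times\dots\times S_d).
\]
Then $x'$ has sum zero, and
\[
Q_w(x,x)=\sum_{S_2,\dots,S_d\text{ proper}}\Bigl(\prod_{j\ge2}\mu^j_{|S_j|}\Bigr)\,Q^{\{1\}}_{w'}(x',x').
\]
The value $\varphi^1$ is faithful, so its vector $\lambda$ is one-signed by Theorem \ref{main}. By \eqref{pair1} and Proposition \ref{variance}, $Q^{\{1\}}_{w'}(x',x')$ has a fixed strict sign whenever $x'\ne0$; normalizing $w'$ only multiplies it by a positive number. All terms in the sum thus have the same weak sign.

Suppose that the sum is zero. For $j\ge2$, choose $s_j$ with $\mu^j_{s_j}\ne0$. Then $x'=0$ whenever $|S_j|=s_j$ for all $j\ge2$. Since $1\le s_j<|\A_j|$, the indicators of the subsets of size $s_j$ span $\R^{\A_j}$: their span contains every $e_g-e_h$ and a vector of nonzero sum. Hence $x$ is orthogonal to a spanning set of $\R^\G$, and $x=0$. \qed

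\subsubsection*{Proof of part (ii)}

If $\varphi^{\otimes d}$ is not faithful, neither is $\varphi^{\otimes(d+1)}$. Indeed, add to a counterexample a feature on which neither the weights nor the rates depend. Since $\sum_{S\ne\emptyset}c(g,S)=1/a$, all payoffs are divided by $a$. It is therefore enough to find one $d$. If $b=0$, then $d=1$ works by Theorem \ref{main}. Assume from now on that $b$, and hence $\mu$, has entries of both signs.

We use two classical facts. The first is Kronecker's theorem: if $\ell_1,\dots,\ell_r$ are real numbers linearly independent over $\mathbb Q$, then the points $(e^{i\tau\ell_1},\dots,e^{i\tau\ell_r})$, $\tau\in\R$, are dense in the $r$-dimensional torus. The second is the Fourier integral $\int_\R e^{i\tau t}\,d\tau/\cosh(\pi\tau)=1/\cosh(t/2)$. Taking $t=\log(\alpha/\beta)$ and using $(\alpha-\beta)^2=(\alpha+\beta)^2-4\alpha\beta$, we get, for $\alpha,\beta>0$,
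\begin{equation}\label{fourier}
\frac{(\alpha-\beta)^2}{\alpha+\beta}=\alpha+\beta-2\int_\R\alpha^{1/2+i\tau}\beta^{1/2-i\tau}\,\frac{d\tau}{\cosh(\pi\tau)} .
\end{equation}

\textit{Step 1: aligning the signs.} Let $B=\{1,\dots,a-1\}$. In this step, sums run over the nonempty $T\subseteq B$, whose sizes take every value from $1$ to $a-1$. For $z\in(0,\infty)^B$, put
\[
\ell_T=\log\frac{z(T)}{|T|},\qquad
Z(\tau)=\sum_T\mu_{|T|}\sqrt{z(T)\,|T|}\;e^{i\tau\ell_T},\qquad
\gamma=\Bigl(\sum_T\mu_{|T|}z(T)\Bigr)\Bigl(\sum_T\mu_{|T|}|T|\Bigr).
\]
Because $\mu$ has entries of both signs, the strict inequality
\begin{equation}\label{strict}
\Bigl(\sum_T|\mu_{|T|}|\sqrt{z(T)\,|T|}\Bigr)^2>|\gamma|
\end{equation}
holds at $z=\one$, and hence on a neighborhood of $\one$.

An integer relation $\sum_Tn_T\ell_T=0$ means $\prod_T(z(T)/|T|)^{n_T}=1$. The linear forms $z(T)$ are pairwise nonproportional. By unique factorization of polynomials, clearing denominators gives a nontrivial polynomial equation in $z$ whenever $(n_T)\ne0$. Its solutions form a null set, and there are countably many $(n_T)$. We can therefore fix $z$ such that \eqref{strict} holds and the $\ell_T$ are linearly independent over $\mathbb Q$.

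By Kronecker's theorem, some $\tau$ makes each $e^{i\tau\ell_T}$ with $\mu_{|T|}\neq0$ as close as desired to the sign of $\mu_{|T|}$. By \eqref{strict} and continuity, there are a number $\rho>|\gamma|$ and a nonempty open interval $I$ such that $|Z|^2\ge\rho$ on $I$.

\textit{Step 2: a negative sum on $B^d$.} Let $d=2n$. For $g\in B^d$, put
\[
w^+_g=\prod_{j\le n}z_{g_j},\qquad w^-_g=\prod_{j>n}z_{g_j},\qquad w=w^++w^-,\qquad x=w^+-w^- .
\]
For a nonempty rectangle $S\subseteq B^d$,
\[
w^+(S)=\prod_{j\le n}z(S_j)\prod_{j>n}|S_j|,\qquad w^-(S)=\prod_{j\le n}|S_j|\prod_{j>n}z(S_j).
\]
Sums over these rectangles factorize:
\begin{gather*}
\sum_S\mu_Sw^+(S)=\sum_S\mu_Sw^-(S)=\gamma^n,\\
\sum_S\mu_S\,w^+(S)^{1/2+i\tau}\,w^-(S)^{1/2-i\tau}=Z(\tau)^nZ(-\tau)^n=|Z(\tau)|^{2n}.
\end{gather*}
By \eqref{fourier},
\begin{equation}\label{negative}
\sum_{S\subseteq B^d}\mu_S\frac{x(S)^2}{w(S)}
=2\gamma^n-2\int_\R\frac{|Z(\tau)|^{2n}}{\cosh(\pi\tau)}\,d\tau
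\le2|\gamma|^n-2\rho^n\int_I\frac{d\tau}{\cosh(\pi\tau)} .
\end{equation}
Fix $n$ large enough that the right side is negative.

\textit{Step 3: extension to $\A^d$.} The array
\[
\tilde x=\sum_{g\in B^d}x_g\,(e_{g_1}-e_a)\otimes\dots\otimes(e_{g_d}-e_a)
\]
belongs to $H$ and agrees with $x$ on $B^d$. Let $\tilde w$ equal $w$ on $B^d$ and $L$ on every other cell. Every nonempty rectangle inside $B^d$ is proper. Every other proper rectangle has weight at least $L$. As $L\to\infty$, $Q_{\tilde w}(\tilde x,\tilde x)$ therefore tends to the left side of \eqref{negative}. Fix $L$ such that $Q_{\tilde w}(\tilde x,\tilde x)<0$.

\textit{Step 4: a degenerate form.} With one feature and unit weights, the form $Q_{\one}$ is invariant under permutations of the levels. On zero-sum vectors it is thus a real multiple $\kappa$ of the Euclidean inner product. With $d$ features and unit weights, a rectangle has weight $\prod_j|S_j|$, so $Q_{\one}$ is the tensor power of that form. Hence $Q_{\one}(y,y)=\kappa^{2n}\|y\|^2\ge0$ on $H$.

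Along the segment from $\one$ to $\tilde w$, the weights stay positive and the smallest eigenvalue of the form on $H$ varies continuously. It starts nonnegative and ends negative, so it vanishes somewhere. Lemma \ref{reduction}(b) completes the proof. \qed

\subsubsection*{Proof of part (iii)}

By the Cauchy--Schwarz inequality, $x(S)^2/w(S)\le\sum_{g\in S}x_g^2/w_g$. For a fixed cell $g$, the sum of $|\mu_S|$ over the proper rectangles that contain $g$ and differ from $\{g\}$ is $(\mu_1+\eta)^d-\mu_1^d$. Therefore
\[
Q_w(x,x)\ge\bigl(2\mu_1^d-(\mu_1+\eta)^d\bigr)\sum_g\frac{x_g^2}{w_g}>0\qquad(x\in H,\ x\ne0).
\]
The hypothesis also holds with $d$ replaced by any smaller number, so Lemma \ref{reduction}(a) applies.

Finally, a value with one-signed $b$ is faithful by \eqref{lambda} and Theorem \ref{main}. Parts (i) and (ii) thus give the first assertion of Theorem \ref{nested}. \qed

\section{Appendix B: Testing equality of payoffs}\label{appB}

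\subsubsection*{Proof of Proposition \ref{test}}

Let $\omega_g=\p(\{A=g\}\cap E)>0$ and $\Gamma=\diag(s_g^2/\omega_g)$. By the strong law of large numbers, $\hat w\to\omega$, $\hat q\to q$ and $n\hat\Gamma\to\Gamma$ almost surely. For large $n$, the vector $\hat w$ is thus positive and $\hat\Gamma$ is positive definite.

By Theorem \ref{main}, $K(w)$ is invertible for every positive $w$. Hence $H_0$ is equivalent to $\Delta q=0$, and $K(\hat w)$ cancels from the statistic:
\begin{equation}\label{wald}
W=(\Delta\hat q)^\top\bigl(\Delta\hat\Gamma\Delta^\top\bigr)^{-1}\Delta\hat q .
\end{equation}
This is the squared Euclidean distance from $\hat\Gamma^{-1/2}\hat q$ to the kernel of $\Delta\hat\Gamma^{1/2}$. That kernel is spanned by $\hat\Gamma^{-1/2}\one$, which gives the stated formula.

Let $I_{ig}$ indicate that observation $i$ lies in $\{A=g\}\cap E$. Then
\[
\sqrt n\,(\hat q_g-q_g)=\frac n{n_g}\cdot\frac1{\sqrt n}\sum_{i=1}^n(\xi_i-q_g)I_{ig}.
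\]
The summands have mean zero and variance $\omega_gs_g^2$, and they are uncorrelated across groups. The central limit theorem and Slutsky's lemma show that $\sqrt n(\hat q-q)$ converges to a centered normal vector with covariance $\Gamma$. The matrix $\Delta\Gamma\Delta^\top$ is positive definite of order $a-1$. If $\Delta q=0$, then \eqref{wald} gives $W\xrightarrow{d}\chi^2_{a-1}$. Otherwise $W/n\to(\Delta q)^\top(\Delta\Gamma\Delta^\top)^{-1}\Delta q>0$ almost surely. \qed

\end{document}
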